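# Reasoning by Cases and Additive Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines how much is assumed when a measure of belief is required to support reasoning by cases. Suppose that Pearl's Sandwich Principle holds, conditionally on any evidence, on a frame of $n$ worlds. We show that for each level $t$ there are additive weights for and against, and a threshold, which decide whether $\mathrm{Bel}(c|a)\ge t$. The only exceptions are verdicts that can be reversed by altering $O(\log n)$ worlds. No continuity, richness or method of updating is assumed, and the logarithm becomes a constant when lotteries have bounded size. In particular, de Finetti's conjecture on comparative probability, which is false as stated, is true up to a bounded number of worlds. For continuous measures of belief on atomless frames we obtain an exact representation. There the principle leaves only powers of probabilities under Dempster's conditioning, and only density ratio bounds under lower conditional probability.*

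## 1. Introduction

A conclusion which is acceptable in each of two cases ought to be acceptable when we know only that one of the cases holds. A conclusion acceptable in neither ought not to become so. Pearl's Sandwich Principle [Pearl, 90] is the numerical form of this idea, and he used it to criticise the Dempster-Shafer representation of rules.

Wilson [Wilson, 90, 92] replied that the principle is too much to ask of a measure of belief. He also proposed that the different types of numerical rule be identified and placed in one framework. Both points lead to the same question: which measures of belief obey the principle?

Earlier work has mostly examined particular methods of updating [Fagin and Halpern, 90; Seidenfeld and Wasserman, 93; Gong and Meng, 21]. Related conditions are known to give additive representations when further structure is available. Bolker [Bolker, 66] uses an atomless algebra and a second axiom, impartiality. Young [Young, 75] and Gilboa and Schmeidler [Gilboa and Schmeidler, 03] allow each voter or case to be replicated without limit, and Dekel [Dekel, 86] starts from given probabilities. The derivations of probability in [Cox, 46] and [Savage, 54] also need rich domains.

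On finite frames exact results of this kind fail. Cox's theorem has a finite counterexample [Halpern, 99], and so has de Finetti's conjecture that comparative probability is additive [Kraft, Pratt and Seidenberg, 59]. Exact additivity is characterised by an infinite scheme of cancellation conditions [Scott, 64]. No finite set of Horn rules axiomatises inference by a probability threshold [Hawthorne and Makinson, 07; Paris and Simmonds, 09].

This paper shows that on every finite frame the Sandwich Principle alone forces additive weights, apart from verdicts which hang on very few worlds. In a propositional language with $d$ variables, the margin is $O(d)$ of the $2^d$ worlds.

Section 2 states this result and Section 3 proves it. Section 4 deduces the exact representation for continuous frames. Section 5 applies that to belief functions and lower probabilities.

## 2. Reasoning by Cases

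### 2.1 The Sandwich Principle

Propositions are subsets of a frame $\Omega$ of $n\ge2$ worlds. A *measure of belief* gives a number $\mathrm{Bel}(c|a)\in[0,1]$ for each $c$ and each non-empty $a$. We require that it depends on $c$ only through $a\cap c$, that $\mathrm{Bel}(a|a)=1$, and that $\mathrm{Bel}(\emptyset|a)=0$. It obeys the *Sandwich Principle* if, for disjoint non-empty $a$ and $b$,

$$\min\{\mathrm{Bel}(c|a),\mathrm{Bel}(c|b)\}\le \mathrm{Bel}(c|a\cup b)\le\max\{\mathrm{Bel}(c|a),\mathrm{Bel}(c|b)\}.$$

The usual statement is the case $b=\neg a$. We ask that it continue to hold after evidence has been received.

The rule **If $a$ then $c$** determines a *pair* $(p,q)$ of disjoint sets: its examples $p=a\cap c$ and its exceptions $q=a\setminus c$. Fix a level $t\in(0,1]$. Call the pair *accepted* if it is empty or $\mathrm{Bel}(c|a)\ge t$, and *rejected* otherwise.

For an accepted pair we write $p\succeq q$ and say that $p$ *outweighs* $q$. For a rejected pair we write $p\prec q$ and say that $q$ *beats* $p$. The examples are always on the left, and the two sides need not be treated alike.

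Pairs with no world in common are added by $(p,q)+(p',q')=(p\cup p',q\cup q')$. The Sandwich Principle gives:

(i) every $(p,\emptyset)$ is accepted, and every $(\emptyset,q)$ with $q\neq\emptyset$ is rejected;

(ii) a sum of accepted pairs is accepted, and a sum of rejected pairs is rejected.

Any classification of pairs satisfying (i) and (ii) will be called a *verdict system*. No numbers are involved in this definition, so it applies equally to systems of default rules which allow reasoning by cases.

### 2.2 Additive Weights

**Definition:** A pair is *$C$-firm* if its verdict is unchanged whenever at most $C$ worlds change their status. The status of a world is: in $p$, in $q$, or in neither.

**Definition:** The *lottery number* $R$ is the largest $r$ for which some $a$ has disjoint non-empty subsets $d_1,\dots,d_r$ such that either $d_i\succeq a\setminus d_i$ for all $i$, or $a\setminus d_i\prec d_i$ for all $i$.

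For conditional probability at a level $t<1$ we have $R\le\max\{1/t,1/(1-t)\}$.

**Theorem 1:** There is an absolute constant $K$ with the following property. For any verdict system on $n$ worlds let $C=K\min\{R,\log_2 n\}$. Then there are non-negative additive measures $\lambda,\mu$ on $\Omega$ and a number $\theta$ such that, for every $C$-firm pair,

$$p\succeq q\ \Longrightarrow\ \lambda(p)-\mu(q)>\theta,\qquad\quad p\prec q\ \Longrightarrow\ \lambda(p)-\mu(q)<\theta .$$

Thus closure under sums of two disjoint pairs implies, for firm pairs, cancellation conditions of every order. If no change of one world moves Bel by more than $\epsilon$ near the pair in question, the weights give the correct verdict whenever $|\mathrm{Bel}(c|a)-t|>C\epsilon$.

### Example

A *comparative probability* is a total preorder on propositions which is unaffected by adjoining the same disjoint set to both sides. Assume that each world is strictly more probable than $\emptyset$. The ordering is then a verdict system, and $R\le2$, since three disjoint non-empty sets cannot each be as probable as the other two together.

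Suppose that $p$ is strictly more probable than a disjoint $q$, and remains so after any change of $2K$ worlds. Theorem 1 gives $\lambda(p)-\mu(q)>\theta>\lambda(q)-\mu(p)$. Normalising $\lambda+\mu$, we obtain:

**Corollary:** For every such comparative probability on a finite frame there is a probability function which agrees with all strict comparisons of disjoint sets that survive any change of $2K$ worlds.

The five-world ordering of [Kraft, Pratt and Seidenberg, 59] therefore shows that Theorem 1 is false with $C=0$.

## 3. Proof for Finite Frames

We first set aside a few heavy worlds and use some of them as a unit. We then measure a pair by the expected number of random examples needed to make it accepted. This measurement is nearly additive, and can be replaced by an exactly additive one. Firmness provides enough margin to absorb the errors.

All constants implied by $O(\cdot)$ are absolute. Put $\ell=\min\{R,\log_2n\}$ and $k=\lceil K_0\ell\rceil$, where $K_0$ is a sufficiently large constant on which the implied constants do not depend. It suffices to prove the theorem for $C=10k$.

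We write $X+u$ for $X+(u,\emptyset)$ and $X-w$ for $X+(\emptyset,w)$, and we identify a world with its singleton. Three consequences of (i) and (ii) will be used throughout.

*Cancellation.* Removing a rejected summand from an accepted pair leaves an accepted pair. The same holds with the verdicts exchanged.

*Monotonicity.* Adding examples or removing exceptions preserves acceptance.

*Substitution.* Let $X,u,u',w$ be disjoint, with $u\prec w$ and $u'\succeq w$. If $X+u$ is accepted then so is $X+u'$. To see this, add $(u',w)$ and cancel $(u,w)$. We call $w$ the *witness*.

If all firm pairs have the same verdict, the theorem holds with $\lambda=\mu=0$. So assume that both verdicts occur on firm pairs. A firm pair involves more than $C$ worlds, since otherwise its worlds could all be made examples or all be made exceptions. Firmness of one accepted pair, with monotonicity, gives

$$\Omega\setminus H\succeq w\qquad\text{whenever }w\subseteq H\text{ and }|H|\le C. \tag{1}$$

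The *dual* system accepts a non-empty $(p,q)$ when $(q,p)$ is rejected. The theorem for a system is equivalent to the theorem for its dual.

### 3.1 Choosing a Unit

**Lemma 1:** Any set $\Xi$ of at least two worlds has a subset $\sigma$ of one or two worlds such that either $x\prec\sigma$ for all $x\in\Xi\setminus\sigma$, or $\sigma\succeq x$ for all $x\in\Xi\setminus\sigma$.

*Proof.* Choose $x\in\Xi$ outweighing as many other worlds of $\Xi$ as possible. If it fails against at most one, let $\sigma$ consist of $x$ and that world, if there is one.

Otherwise $x\prec y$ and $x\prec y'$ for two worlds $y,y'$, and we take $\sigma=\{y,y'\}$. Suppose $x'\succeq\sigma$. By substitution with witness $y$, the world $x'$ outweighs every world other than $x'$ that $x$ outweighs. It also outweighs $y$ and $y'$, contradicting the choice of $x$. ∎

Apply the lemma $4k$ times, removing $\sigma$ each time, and let $\Omega'$ be what remains. After passing to the dual if necessary, $2k$ of the removed sets each beat every world of $\Omega'$. Call these sets *stoppers*.

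Fix an ordering of $\Omega'$ and choose worlds $y_1,\dots,y_k$ in turn, as follows. Let $\Xi_i=\Omega'\setminus\{y_1,\dots,y_{i-1}\}$. For each $y\in\Xi_i$ take the shortest initial segment $z$ of $\Xi_i$ with $z\setminus y\succeq y$, which exists by (1). Let $y_i$ have the longest such segment. Call that segment $z_i$ and its last world $x_i$. Then

$$z_i\setminus y\succeq y\quad\text{for all }y\in\Xi_i,\qquad\quad z_i\setminus\{x_i,y_i\}\prec y_i. \tag{2}$$

Let $\Lambda=\Omega'\setminus\{y_1,\dots,y_k\}$. At most $9k$ worlds lie outside $\Lambda$. Form $k$ disjoint *pads*, each consisting of one $y_i$ and two stoppers. For each pad take the shortest initial segment of $\Lambda$ which outweighs it, and let $h$ be the pad for which this segment is shortest.

A subset of $\Lambda$ is called a *unit* if it outweighs $h$, and a *scrap* otherwise. Each single world is a scrap, so a minimal unit is a union of two scraps. Let $\alpha(u)$ be the largest number of disjoint units in $u$. Removing minimal units one at a time shows that $u$ is a disjoint union of at most $2\alpha(u)+1$ scraps. In an accepted pair not meeting $h$, scraps among the examples may be replaced by equally many disjoint units from outside the pair, using the witness $h$.

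**Lemma 2:** A union of $j\ge1$ scraps is beaten by the union of any $5j$ pads other than $h$.

*Proof.* It is enough to show that a set $u\subseteq\Lambda$ outweighing the union of five such pads $g_1,\dots,g_5$ is a unit. Let $z$ be the segment belonging to $h$, with last world $x$. Every pad beats $z\setminus x$, and every pad beats $x$. Cancellation gives $u\setminus z\succeq g_3\cup g_4\cup g_5$.

Take a minimal $u'\subseteq u\setminus z$ with $u'\succeq g_3$. Then $u'\prec g_3\cup g_4$, so the rest $u''$ of $u\setminus z$ outweighs $g_5$. In $z\succeq h$ substitute $u'$ for $z\setminus x$ and $u''$ for $x$, with witnesses $g_3$ and $g_5$. ∎

A *balance of size $b$* consists of sets $u\subset u^+\subseteq\Lambda$ and a set $w$ disjoint from $u^+\cup h$, such that

$$u\prec w,\qquad u^+\succeq w,\qquad\alpha(u)\ge b.$$

By enlarging $u$ and shrinking $u^+$ we may assume that they differ by one world. Disjoint balances can be merged, and their sizes add. Let $M$ be the largest integer such that there are eleven disjoint balances of size $M$.

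We claim that $M\ge k/120$. By (1), $\Lambda$ outweighs the union of the pads other than $h$. Take $5j$ of these pads as $w$, and take a minimal $u^+\succeq w$. By Lemma 2, $2\alpha(u^+)+1>j$, so deleting a world gives a balance of size at least $j/2-1$. The set $u^+$ is beaten by $w$ together with one more pad, so we can cancel and repeat. This can be done eleven times if $11(5j+1)\le k-1$, which proves the claim.

### 3.2 A Monte-Carlo Scale

Fix eleven disjoint balances of size $M$. Let $U$ be the set $u^+$ of the first, and put $L=|U|+1$.

Let $A$ be a pair not meeting $U$. For an ordering $\pi$ of $U$, let $\tau_\pi(A)$ be the number of worlds of $U$ which must be added as examples, in that order, to make $A$ accepted. Put $\tau_\pi(A)=L$ if $A+U$ is rejected. Let $f(A)$ be the average of $\tau_\pi(A)$ over all orderings.

Thus $f(A)=0$ exactly when $A$ is accepted, and $f(A)<L$ exactly when $A+U$ is accepted. Adding an accepted pair cannot increase $f$, and adding a rejected pair cannot decrease it.

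**Lemma 3:** For disjoint pairs $A,B$ not meeting $U$,
$$f(A+B)\le f(A)+f(B).$$
If both are rejected and $\sigma$ is a stopper disjoint from them, then
$$f(A+B-\sigma)\ge\min\{L,f(A)+f(B)\}.$$

*Proof.* Let $\tau=\tau_\pi(A)$, and let $\tau'$ be the corresponding number for $B$ when $\pi$ is read backwards. Obtain $\pi^*$ by reversing the part of $\pi$ after position $\tau$. Since $\tau_{\pi^*}(A)=\tau$, the map $\pi\mapsto\pi^*$ is an involution. So $\pi^*$ is uniformly distributed when $\pi$ is.

If $\tau+\tau'\le|U|$, the first $\tau+\tau'$ worlds of $\pi^*$ are the first $\tau$ and the last $\tau'$ worlds of $\pi$. Hence $\tau_{\pi^*}(A+B)\le\tau+\tau'$. Otherwise this inequality is trivial. Averaging gives the first statement.

For the second, suppose that $f(A+B-\sigma)<L$, so that $1\le\tau\le|U|$ and $\tau'\geq1$. Split the first $\min\{\tau+\tau'-1,|U|\}$ worlds of $\pi^*$ into the first $\tau-1$, the next one, and the rest. These give rejected pairs with $A$, $(\emptyset,\sigma)$ and $B$ respectively. So $\tau_{\pi^*}(A+B-\sigma)\ge\min\{\tau+\tau',L\}$. The left side is below $L$, so it is at least $\tau+\tau'$. Now average. ∎

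Let $\delta=f(\emptyset,h)>0$. For disjoint pairs and sets not meeting $U\cup h$ we have

$$f(A+B)\ge\min\{L,f(A)+f(B)\}-\delta\qquad\text{if $A$ and $B$ are rejected,}\tag{3}$$

$$f(A)-\delta\le f(A+u)\le f(A)\qquad\text{if $u$ is a scrap,}\tag{4}$$

$$f(A)\ge\min\{L,f(A+u)+\delta/2\}\qquad\text{if $u$ is a unit and $A+u$ is rejected.}\tag{5}$$

For (3), use both parts of Lemma 3 with a stopper in $h$. For (4), use $f(A)\le f(A+u-h)\le f(A+u)+\delta$. For (5), subadditivity shows that $f(\emptyset,h\setminus\sigma)\ge\delta/2$ for one of the two stoppers $\sigma$ in $h$. Since $f(A)\ge f(A+u-h)$, we can apply Lemma 3 to $A+u$ and $(\emptyset,h\setminus\sigma)$.

Put $s=M\delta/300$. Then $s/\delta\ge k/36000$, which is as large a multiple of $\ell$ as we please.

Consider any of the other ten balances. Starting from $(u^+,w)$, delete examples one at a time: first the world in $u^+\setminus u$, and then the worlds of $j=\lfloor(M-1)/2\rfloor$ disjoint minimal units. What has been deleted is a union of $2j+1\le M$ scraps. These can be replaced by units in $U$, so $f$ stays below $L$. By (5) its final value is at least $j\delta/2\ge60s$.

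Hence $L>60s$, and each of the ten balances provides a sequence of pairs along which $f$ climbs from $0$ to at least $60s$. By (4) the steps are at most $\delta$.

### 3.3 Gauges and Values

The function $f$ cannot measure the worlds used to define it. We therefore use it to calibrate several disjoint instruments, which between them can measure all of $\Lambda$.

Group the ten balances, two at a time, into five *gauges*. From the first balance of each gauge choose a pair $Z$ with $10s\le f(Z)\le10s+\delta$. For a pair $T=(p,q)$ with $p\subseteq u^+$ and $q\subseteq w$ in the second balance, put

$$\mathrm{val}\,T=f(Z)-f(Z+T).$$

Call $T$ a *setting* of the gauge if $|\mathrm{val}\,T|\le5s$.

Every closed interval of length $\delta$ in $[-5s,5s]$ contains the value of a setting of each gauge. For negative values, follow the sequence of pairs just constructed and use $f(Z+T)\ge f(T)$. For positive values, start from the empty pair and add the worlds of $u$ one at a time. By (4) the steps are at most $\delta$, and by (5)

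$$f(Z)-f(Z+u)\ge5s. \tag{6}$$

A *row of length $j$*, for $j\le M/300$, is a setting consisting of $j$ disjoint minimal units and no exceptions. By (4) and (5) its value lies between $j\delta/2$ and $2j\delta$.

For a sum $A$ of at most three settings from different gauges, let $\mathrm{val}\,A$ be the sum of their values. Then

$$A\text{ accepted}\ \Longrightarrow\ \mathrm{val}\,A\ge-2\delta,\qquad A\text{ rejected}\ \Longrightarrow\ \mathrm{val}\,A\le2\delta. \tag{7}$$

Indeed the pairs $Z_i$ and $Z_i+T_i$ are rejected and have $f\le15s+\delta$. By Lemma 3 and (3), $f$ of the sum of either family lies at most $2\delta$ below the sum of its $f$-values, and not above it. The two sums of pairs differ by $A$, and (7) follows.

Partition $\Lambda$ into five *regions*, the $i$th containing those worlds of gauge $i$ which lie in $\Lambda$. Let $X$ be a pair inside one region. In measuring $X$ we use only the other four gauges.

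Let $A$ and $A'$ be sums of settings, using at most three gauges altogether and none twice, with values in $[-4s,4s]$. Then

$$X+A\text{ accepted and }X+A'\text{ rejected}\ \Longrightarrow\ \mathrm{val}\,A'\le\mathrm{val}\,A+6\delta. \tag{8}$$

Otherwise an unused gauge has a setting $Y$ with $-\mathrm{val}\,A'+2\delta<\mathrm{val}\,Y<-\mathrm{val}\,A-2\delta$. By (7), $A'+Y$ is accepted and $A+Y$ is rejected. Then $X+A+A'+Y$ has both verdicts.

Define

$$v(X)=-\min\{\mathrm{val}\,T:\ T\text{ a setting},\ |\mathrm{val}\,T|\le3s,\ X+T\text{ accepted}\},$$

with $v(X)=-3s$ if there is no such setting. For settings with $|\mathrm{val}\,T|\le3s$,

$$\begin{aligned}\mathrm{val}\,T<-v(X)&\ \Longrightarrow\ X+T\text{ rejected},\\ \mathrm{val}\,T>-v(X)+13\delta&\ \Longrightarrow\ X+T\text{ accepted}.\end{aligned}\tag{9}$$

The first line is immediate. Suppose the second fails, and let $T_0$ attain the minimum. Choose $T'$, from a gauge used by neither $T$ nor $T_0$, with $\mathrm{val}\,T_0+6\delta<\mathrm{val}\,T'<\mathrm{val}\,T-6\delta$. By (8), $X+T'$ can have neither verdict.

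Call a set or pair *local* if it lies inside one region.

**Lemma 4:**

(a) $v(p,q)$ is non-decreasing in $p$ and non-increasing in $q$, with $v(p,\emptyset)\ge0$ and $v(\emptyset,q)\le2\delta$. On a pair consisting of one world, $|v|\le6\delta$.

(b) If $X,X'$ are disjoint pairs in the same region with $|v(X)|,|v(X')|\le s$, then $v(X+X')=v(X)+v(X')+O(\delta)$.

(c) Let $X,X'$ be disjoint local pairs with $|v(X)|,|v(X')|\le s$. If $X+X'$ is accepted then $v(X)+v(X')\ge-6\delta$. If it is rejected then $v(X)+v(X')\le32\delta$.

(d) If $p$ is local and $\alpha(p)\ge2j$, where $j\le M/300$, then $v(p,\emptyset)\ge j\delta/2-4\delta$.

(e) Any family of disjoint accepted pairs $(p,q)$, with $p$ and $q$ each local and $v(\emptyset,q)\le-s/2$, has $O(1)$ members.

*Proof.* (a) The first sentence follows from monotonicity, the empty setting and (7). If $T+x$ is accepted for a world $x$, replace $x$ by a row of length one from another gauge. By (7), $\mathrm{val}\,T\ge-4\delta$, so $v(x,\emptyset)\le4\delta$.

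Now let $y\in\Lambda$ be an exception, and let $y_i$ be the chosen world in $h$. Take the set $u$ of the second balance of a gauge outside the region of $y$. By (2), $u\cap z_i$ is a union of two scraps. If $\alpha(u\setminus z_i)\le2$ then $u$ is a union of seven scraps, contradicting (4) and (6). So there is a row of length three which misses $z_i$.

In $z_i\setminus y\succeq y$, replace $x_i$ and $y_i$, where present, by two units of this row, using a stopper as witness. Then replace the remaining worlds of $z_i\setminus y$ by the third unit, using $y_i$ as witness. The row therefore outweighs $y$, and $v(\emptyset,y)\ge-6\delta$.

(b) Let $b=v(X)+v(X')$. By (9) there are settings $T,T'$ from two gauges with $X+T$ and $X'+T'$ accepted and with total value between $-b$ and $-b+30\delta$. By (8), a setting of a third gauge with value just above $-b+36\delta$ makes $X+X'$ accepted. So $v(X+X')\ge b-38\delta$.

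Similarly we can make both pairs rejected, with total value between $-b-4\delta$ and $-b$. By (8), a setting of a third gauge with value just below $-b-10\delta$ leaves $X+X'$ rejected. By (9), $v(X+X')\le b+25\delta$.

(c) Make the same choices of $T,T'$, from two gauges outside both regions. If $X+X'$ is accepted, use the choice making both pairs rejected. Then $T+T'$ is rejected by cancellation, and (7) applies. If $X+X'$ is rejected, use the other choice.

(d) Take a row $\rho$ of length $j$. From another gauge take a setting $T$ with $2\delta<\mathrm{val}\,\rho+\mathrm{val}\,T\le4\delta$. By (7), $\rho+T$ is accepted. Replacing the $2j$ scraps of $\rho$ by units in $p$ shows that $T+p$ is accepted.

(e) Given such a pair, take a row $\rho$ of length $j=\lfloor M/1500\rfloor$ outside the two regions. Its value is at most $2s/5$, so $q$ beats it by (9). Take a minimal $p'\subseteq p$ with $p'\succeq q$. It is not a union of $j$ scraps, since these could be replaced by the units of $\rho$. So $2\alpha(p')+1>j$, and the pair contains a balance of size at least $M/4000$. From $11\times4001$ such pairs we would obtain, by merging, eleven disjoint balances of size greater than $M$. ∎

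### 3.4 From Values to Weights

The first part of the next lemma uses the dyadic argument for approximately convex functions [Hyers and Ulam, 52; Cholewa, 84]. The second uses the following theorem of [Kalton and Roberts, 83]: if $\Phi(\emptyset)=0$ and $|\Phi(A\cup B)-\Phi(A)-\Phi(B)|\le\epsilon$ for all disjoint subsets $A,B$ of a finite set, then $\Phi$ is everywhere within $45\epsilon$ of an additive set function.

**Lemma 5:** Let $\phi\ge0$ be monotone on the subsets of a set $D$ of at most $n$ worlds. Call $A$ *small* if $\phi(A)\le s$. Suppose that single worlds are small, and that $|\phi(A\cup B)-\phi(A)-\phi(B)|\le\eta$ for disjoint small $A,B$, where $0<3\eta\le s$. Let $\Phi(A)$ be the minimum of $\sum_i(\phi(A_i)+\eta)$ over partitions of $A$ into non-empty small sets. Then there is a non-negative additive measure which agrees with $\phi$ on small sets

(a) within $O(\eta\log n)$, provided that $s/\eta$ is a sufficiently large multiple of $\log n$; or alternatively

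(b) within $O(\eta(1+\Phi(D)/s))$.

*Proof.* The function $\Phi$ is monotone and subadditive, and it equals $\phi+\eta$ on non-empty small sets. Two parts with $\phi\le s/3$ can be merged at no cost, so some optimal partition of $A$ has at most $1+3\Phi(A)/s$ parts. Splitting a part in two costs at most $2\eta$. Hence for all disjoint $A,B$,

$$0\le\Phi(A)+\Phi(B)-\Phi(A\cup B)\le2\eta\,(1+3\Phi(A\cup B)/s).\tag{10}$$

The Kalton-Roberts theorem now gives (b), with a signed measure.

For (a), let $F(x)$, for $x\in[0,1]^D$, be the expectation of $\Phi$ on a random set which contains each world $\omega$ independently with probability $x_\omega$. The function $F$ is monotone. If $x+y\le1$, the random sets for $x$ and $y$ can be taken disjoint, with union distributed as the random set for $x+y$. So (10) also holds for $F(x)$, $F(y)$ and $F(x+y)$.

Suppose $F(x)\le3s$, and put $g(r)=F(rx)-rF(x)$ for $r\in[0,1]$. Then $|g(2r)-2g(r)|\le20\eta$ for $r\le1/2$, and $|g(r)+g(1-r)|\le20\eta$ for all $r$. Thus $\sup|g|\le\frac12(\sup|g|+20\eta)+20\eta$, which gives $\sup|g|\le60\eta$. If also $F(y)\le3s$, one more use of (10) gives

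$$|F(rx+(1-r)y)-rF(x)-(1-r)F(y)|\le160\eta .$$

By induction, at a convex combination of at most $2^d$ indicator vectors of small sets, $F$ is within $160\eta d$ of the same combination of their $\Phi$-values. The induction is valid while $s+\eta+160\eta d\le3s$. Take $d=\lceil\log_2(n+2)\rceil$ and $e=160\eta d$.

By Carathéodory's theorem, the convex hull of the points $(1_A,\Phi(A))$, for small $A$, lies within vertical distance $e$ of the graph of $F$. So its upper boundary, lowered by $e$, lies below its lower boundary raised by $e$. These boundaries are polyhedral, the first concave and the second convex, so an affine function lies between them. That function is within $e$ of $\Phi$ on small sets. Dropping its constant term, which has modulus at most $e$, gives a signed measure.

In either case replace the negative weights by zero. The new measure of a small set is at least its old measure, and equals the old measure of one of its subsets. Since $\phi$ is monotone, the error bound is preserved. ∎

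In each region put $\phi(p)=v(p,\emptyset)$ and $\psi(q)=\max\{0,-v(\emptyset,q)\}$. By Lemma 4(a,b), these ten functions satisfy the hypotheses of Lemma 5 with $\eta=O(\delta)$.

### 3.5 Completing the Proof

Call $(p',q')$ a *matched piece* if $p'$ and $q'$ are each local, $\phi(p')\le s$, $\psi(q')\le s$ and $|\phi(p')-\psi(q')|=O(\delta)$.

**Lemma 6:** An accepted pair in $\Lambda$ is a sum of $O(1)$ matched pieces and a pair with no exceptions. A rejected pair in $\Lambda$ is a sum of $O(1)$ matched pieces and a pair with no examples.

*Proof.* List the examples region by region, and likewise the exceptions. The *front* of what remains of a list is its longest local initial segment with $\phi\le s$, or $\psi\le s$ respectively. A front either finishes its region or has value at least $s-O(\delta)$.

Suppose the pair is accepted. While exceptions remain, take the two fronts $p'$ and $q'$. If $p'\succeq q'$, shorten $p'$ from the end until the pair first becomes rejected. Otherwise shorten $q'$ as far as possible while the pair stays rejected. Remove this rejected piece. The remainder is accepted, so the examples cannot run out first.

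Each piece is one world away from an accepted pair inside $(p',q')$, which we call its neighbour. By Lemma 4(a,b,c) the piece is matched. Each step removes a whole front, and in at most ten steps that front finishes a region. In every other step both sides of the piece have value at least $s-O(\delta)$. Taking alternate steps among these, the neighbours are disjoint and satisfy the conditions of Lemma 4(e). So there are $O(1)$ steps.

If the pair is rejected, proceed in the same way while examples remain, but remove the accepted neighbour at each step. The remainder stays rejected, and Lemma 4(e) applies directly. ∎

We next show that $\Phi(D)=O(Rs)$ for each of the ten functions. Consider $\phi$ on a region $D$. By Lemma 6 there is an absolute $K'$ such that every $d\subseteq D$ with $d\prec\Lambda\setminus d$ has $\Phi(d)\le K's$. Single worlds have $\Phi\le2s$. If $\Phi(D)>(R+1)(K'+2)s$, subadditivity lets us cut off $R+1$ disjoint sets $d$ with $\Phi(d)>K's$. Each then outweighs $\Lambda\setminus d$, contrary to the definition of $R$. For $\psi$ the argument is the same, using $\Lambda\setminus d\succeq d$.

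Apply part (a) or part (b) of Lemma 5, according as $\ell$ is $\log_2n$ or $R$. Assemble the measures for $\phi$ into $\lambda$ and those for $\psi$ into $\mu$, giving weight zero to worlds outside $\Lambda$. By Lemma 6 there is an $E=O(\ell\delta)$, which also bounds the errors on small sets, such that for pairs in $\Lambda$

$$p\succeq q\ \Longrightarrow\ \lambda(p)-\mu(q)\ge-E,\qquad p\prec q\ \Longrightarrow\ \lambda(p)-\mu(q)\le E.\tag{11}$$

A firm rejected pair remains rejected when restricted to $\Lambda$. It therefore satisfies $\lambda(p)-\mu(q)\le E$.

Now let $(p,q)$ be firm and accepted, and let $G$ be the union of the $k-1$ pads other than $h$. Firmness gives $p\cap\Lambda\succeq(q\cap\Lambda)\cup G$. Take a maximal $p_0\subseteq p\cap\Lambda$ with $p_0\prec G$. Cancelling this pair and using (11), we get

$$\lambda(p)-\mu(q)\ge\lambda(p_0)-E.$$

Let $j=\lfloor k/36000\rfloor$, so that $j\le M/300$. The part of $p_0$ in some region has $\alpha\ge2j$. Otherwise $p_0$ with one more world of $p\cap\Lambda$ would be a union of at most $20j$ scraps, and $G$ would beat it by Lemma 2, contrary to maximality.

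By Lemma 4(d), that part has $\phi\ge j\delta/2-4\delta$. Since $j\delta/2\le s/2$, it has a small subset with $\phi\ge j\delta/2-O(\delta)$. Hence

$$\lambda(p)-\mu(q)\ge j\delta/2-O(\delta)-2E.$$

For $K_0$ large enough the right side exceeds $E$. Any $\theta$ strictly between these two bounds proves Theorem 1. ∎

## 4. Continuous Frames

When the worlds can be divided indefinitely, the exceptions in Theorem 1 disappear, and so does $\theta$.

Let $(\Omega,m)$ be an atomless probability space, and identify sets which differ by a null set. We use $m$ only to say which sets are null and which are close. A measure of belief is now defined for non-null $a$. It is *continuous* if it is a continuous function of the non-null pair $(p,q)$ in the metric $m(p\triangle p')+m(q\triangle q')$. A *weighting* is a finite countably additive measure with the same null sets as $m$.

**Theorem 2:** A continuous measure of belief obeys the Sandwich Principle if and only if for each $t\in(0,1)$ there are weightings $\lambda_t,\mu_t$ with

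$$\mathrm{Bel}(c|a)\ge t\iff\lambda_t(a\cap c)\ge\mu_t(a\setminus c).$$

For each $t$ they are unique up to a common factor.

So a rule of this type holds to degree $t$ exactly when its examples weigh at least as much as its exceptions.

*Proof.* Given the weightings, both $\mathrm{Bel}\ge t$ and $\mathrm{Bel}<t$ are preserved by sums of pairs, for every $t$. This is the Sandwich Principle.

Conversely, fix $t$. Among non-null pairs let $\mathcal A$ be the interior of the set of accepted pairs, and let $\mathcal R$ be the set of rejected pairs, which is open. Represent $(p,q)$ by $(1_p,1_q)$ in the space of pairs of simple functions, with the essential supremum norm.

Take finitely many members of $\mathcal A$ and $\mathcal R$. For arbitrarily large $n$, their sets are unions of cells of a partition into $n$ non-null cells of measure at most $2/n$. Since $(\log n)/n\to0$, they are all firm in that finite frame when $n$ is large, and Theorem 1 separates them strictly. So the convex hulls of $\mathcal A$ and $\mathcal R$ are disjoint.

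The first hull has an interior point. To see this, partition $\Omega$ into $N$ sets of equal measure, and let $g,g'\ge0$ be simple with $g+g'\le1/N$. Then $(1-g-g',g')$ is a mixture of pairs each differing from $(\Omega,\emptyset)$ on only one of the $N$ sets. For large $N$ these pairs lie in $\mathcal A$.

The Hahn-Banach theorem now gives finitely additive $\lambda,\mu$, not both zero and vanishing on null sets, and a number $\theta$, such that $\lambda(p)-\mu(q)$ is at least $\theta$ on $\mathcal A$ and at most $\theta$ on $\mathcal R$. For non-null $p$ and $q$ we have $(p,\emptyset)\in\mathcal A$ and $(\emptyset,q)\in\mathcal R$. Dividing $\Omega$ into many parts shows that $\theta=0$, and hence that $\lambda,\mu\ge0$.

For each non-null $q$, continuity gives $\lambda(d)\le\mu(q)$ for all $d$ outside $q$ with $m(d)$ sufficiently small. The same holds with $\lambda$ and $\mu$ exchanged. There are two disjoint non-null sets on which $\mu$ is as small as we wish. So $\lambda(d)\to0$ as $m(d)\to0$, and likewise for $\mu$, and both are countably additive.

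If $\lambda\ne0$, any non-null set has a non-null subset outside which there are arbitrarily small $d$ with $\lambda(d)>0$. So $\mu$ is positive on non-null sets. By symmetry both measures are weightings.

A rejected pair stays rejected when a small part of $q$ is removed, so it has $\lambda(p)<\mu(q)$.

Suppose that an accepted pair also had $\lambda(p)<\mu(q)$. Choose a non-null $e\subset q$ with $\lambda(p)<\mu(q\setminus e)$. Choose $\epsilon>0$ such that $e$ beats every subset of $p$ of measure below $2\epsilon$, and choose a non-null $b\subseteq p$ with $m(b)<\epsilon$. Let $(p',q')$ be sufficiently close to $(p,q\setminus e)$. Cancelling $(b\cup(p\setminus p'),e)$ gives $(p\cap p')\setminus b\succeq q\setminus e$. Continuity at $(b,\emptyset)$ gives $b\cap p'\succeq q'\setminus(q\setminus e)$. Adding these, we get $p'\succeq q'$. So $(p,q\setminus e)\in\mathcal A$, a contradiction.

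Uniqueness follows by applying the next lemma in both directions. ∎

**Lemma 7:** Let $\lambda,\mu,\lambda',\mu'$ be weightings such that $\lambda(p)\ge\mu(q)$ implies $\lambda'(p)\ge\mu'(q)$ for disjoint non-null $p,q$. Then $\lambda'\ge\kappa\lambda$ and $\mu'\le\kappa\mu$ for some $\kappa>0$.

*Proof.* Otherwise there is a $\kappa$ with $\operatorname{ess\,inf}d\lambda'/d\lambda<\kappa<\operatorname{ess\,sup}d\mu'/d\mu$. Take disjoint non-null $p\subseteq\{d\lambda'/d\lambda<\kappa\}$ and $q\subseteq\{d\mu'/d\mu>\kappa\}$ with $\lambda(p)=\mu(q)$. Then $\lambda'(p)<\mu'(q)$. ∎

## 5. Belief Functions and Lower Probabilities

In [Wilson, 90] belief is both calculated by Dempster's rule and interpreted as a lower probability. We consider these two readings in turn, on the frames of Section 4.

### 5.1 Dempster's Conditioning

The next result is in the spirit of Bohnenblust's characterisation of the $L_p$ norms [Bohnenblust, 40].

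**Theorem 3:** Let Pl be a plausibility function, positive on non-null sets, for which
$$\mathrm{Bel}(c|a)=1-\mathrm{Pl}(a\setminus c)/\mathrm{Pl}(a)$$
is a continuous measure of belief. The Sandwich Principle holds if and only if $\mathrm{Pl}=P^\gamma$, where $P$ is a weighting of total mass one and $0<\gamma\le1$.

*Proof.* Use Theorem 2 with $t=1-r$, indexing by $r$, and scale $P_r=\lambda_r+\mu_r$ to have mass one. For $q\subseteq a$,

$$\mathrm{Pl}(q)\le r\,\mathrm{Pl}(a)\iff P_r(q)\le\lambda_r(a).\tag{12}$$

Suppose that $r'<r$ and $P_{r'}\ne P_r$. By continuity we can choose $a$ with $\mathrm{Pl}(a)=r'/r$ on which $dP_{r'}/dP_r$ is not constant. For $q\subseteq a$, (12) shows that $P_r(q)\le\lambda_r(a)$ is equivalent to $P_{r'}(q)\le\lambda_{r'}(\Omega)$.

Since $0<\lambda_r(a)<P_r(a)$, there are two subsets of $a$ with $P_r$-measure $\lambda_r(a)$ and with different $P_{r'}$-measures. Slightly enlarging the one with smaller $P_{r'}$-measure contradicts the equivalence. So all the $P_r$ equal a single $P$.

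Taking $a=\Omega$ in (12) gives $\mathrm{Pl}=g(P)$ for a continuous $g$. Then (12) shows that $\lambda_r(a)$ depends only on $P(a)$, so by additivity it equals $\lambda_r(\Omega)P(a)$. Thus $g(xy)\le r\,g(y)$ if and only if $g(x)\le r$, for all $r\in(0,1)$ and $x,y\in(0,1]$. So $g(xy)=g(x)g(y)$, and $g(x)=x^\gamma$ with $\gamma>0$. Subadditivity of Pl gives $\gamma\le1$.

Conversely, $1-(1-P(c|a))^\gamma$ is an increasing function of $P(c|a)$, so it obeys the principle. ∎

All these cases occur. The power series of $1-(1-x)^\gamma$ has non-negative coefficients, so $1-(1-P(c))^\gamma$ is the probability that a sample of random size from $P$ lies inside $c$.

### 5.2 Lower Probability

Seidenfeld and Wasserman [Seidenfeld and Wasserman, 93] characterised the neighbourhoods of a uniform measure which are immune to dilation, a condition closely related to ours. The next result assumes no symmetry.

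**Theorem 4:** Let $\mathcal P$ be a non-empty set of weightings of mass one for which $\mathrm{Bel}(c|a)=\inf_{P\in\mathcal P}P(c|a)$ is continuous. The Sandwich Principle holds if and only if there are weightings $\lambda\le\mu$ with

$$\mathrm{Bel}(c|a)=\frac{\lambda(a\cap c)}{\lambda(a\cap c)+\mu(a\setminus c)}.$$

These are the density ratio bounds of [DeRobertis and Hartigan, 81].

*Proof.* Sufficiency follows from Theorem 2. For necessity let $\rho(p,q)=\inf_P P(p)/P(q)$, for disjoint non-null $p,q$. For each $r>0$, Theorem 2 at level $r/(1+r)$ gives weightings such that $\rho(p,q)\ge r$ if and only if $\lambda_r(p)\ge\mu_r(q)$. Write $\lambda,\mu$ for those with $r=1$.

Apply Lemma 7 with $(\lambda',\mu')=(P,rP)$, for each $P\in\mathcal P$. This gives $\rho(p,q)\ge r\lambda_r(p)/\mu_r(q)$. For $r=1$ it also gives $\lambda\le\mu$.

Consequently $r\lambda_r(p)\ge\mu_r(q)$ implies $\lambda(p)\ge\mu(q)$. A second use of Lemma 7 gives

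$$\rho(p,q)\ \ge\ \lambda(p)/\mu(q)\ \ge\ r\lambda_r(p)/\mu_r(q).$$

When $r=\rho(p,q)$ the last term is at least $r$. So $\rho(p,q)=\lambda(p)/\mu(q)$. ∎

### Example

In Theorems 3 and 4 the level $t$ only rescales the two weightings. For other ways of updating a belief function it can change their shape.

Split $\Omega$ into non-null parts $\Omega_1$ and $\Omega_2$. Given $a$, draw a world from $m(\cdot|a)$. Each world drawn from $\Omega_2$ causes, with probability $1/4$, two further independent draws. The process stops almost surely. Let $\mathrm{Bel}(c|a)$ be the probability that every world drawn lies in $c$. This is a belief function for each $a$.

Its value is the unique solution in $[0,1]$ of

$$x\,m(a)=m(p\cap\Omega_1)+\tfrac14(3+x^2)\,m(p\cap\Omega_2),\qquad p=a\cap c.$$

So it is continuous and has the form in Theorem 2. Here $\mu_t=tm$, and $\lambda_t$ has density $1-t$ on $\Omega_1$ and $(1-t)(3-t)/4$ on $\Omega_2$. It therefore obeys the Sandwich Principle, and its $\lambda_t$ are not multiples of a single measure.

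## 6. Concluding Comments

The Sandwich Principle looks like a weak qualitative requirement. We have shown that, at each level of confidence, it commits us to weighing examples against exceptions additively, apart from verdicts which a few worlds could reverse. This gives a precise sense to Wilson's view that the principle is restrictive. It does not force Bayesian belief, since the two weightings may differ and may vary with the level.

Theorem 1 says nothing about pairs which are not firm. If one world decides every verdict in which it appears, there are no firm pairs at all. Theorems 2 to 4 assume continuity, which excludes vacuous belief and possibility measures.

Two questions remain open. We do not know whether $C$ can be an absolute constant without a bound on the lottery number, or whether $\theta$ can always be taken to be zero on finite frames.

## References

Bohnenblust, F., 40, An axiomatic characterization of $L_p$-spaces, *Duke Mathematical Journal* 6, 627–640.

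Bolker, E. D., 66, Functions resembling quotients of measures, *Transactions of the AMS* 124, 292–312.

Cholewa, P. W., 84, Remarks on the stability of functional equations, *Aequationes Mathematicae* 27, 76–86.

Cox, R. T., 46, Probability, frequency and reasonable expectation, *American Journal of Physics* 14, 1–13.

Dekel, E., 86, An axiomatic characterization of preferences under uncertainty: weakening the independence axiom, *Journal of Economic Theory* 40, 304–318.

DeRobertis, L. and Hartigan, J. A., 81, Bayesian inference using intervals of measures, *Annals of Statistics* 9, 235–244.

Fagin, R. and Halpern, J. Y., 90, A new approach to updating beliefs, *Proc. 6th Conference on Uncertainty in Artificial Intelligence*; arXiv:1304.1119.

Gilboa, I. and Schmeidler, D., 03, Inductive inference: an axiomatic approach, *Econometrica* 71, 1–26.

Gong, R. and Meng, X.-L., 21, Judicious judgment meets unsettling updating: dilation, sure loss, and Simpson's paradox, *Statistical Science* 36; arXiv:1712.08946.

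Halpern, J. Y., 99, A counterexample to theorems of Cox and Fine, *Journal of Artificial Intelligence Research* 10, 67–85.

Hawthorne, J. and Makinson, D., 07, The quantitative/qualitative watershed for rules of uncertain inference, *Studia Logica* 86, 247–297.

Hyers, D. H. and Ulam, S. M., 52, Approximately convex functions, *Proceedings of the AMS* 3, 821–828.

Kalton, N. J. and Roberts, J. W., 83, Uniformly exhaustive submeasures and nearly additive set functions, *Transactions of the AMS* 278, 803–816.

Kraft, C. H., Pratt, J. W. and Seidenberg, A., 59, Intuitive probability on finite sets, *Annals of Mathematical Statistics* 30, 408–419.

Paris, J. B. and Simmonds, R., 09, O is not enough, *Review of Symbolic Logic* 2, 298–309.

Pearl, J., 90, Reasoning with belief functions: an analysis of compatibility, *International Journal of Approximate Reasoning* 4, 363–389.

Savage, L. J., 54, *The Foundations of Statistics*, Wiley.

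Scott, D., 64, Measurement structures and linear inequalities, *Journal of Mathematical Psychology* 1, 233–247.

Seidenfeld, T. and Wasserman, L., 93, Dilation for sets of probabilities, *Annals of Statistics* 21, 1139–1154.

Wilson, N., 90, Rules, belief functions and default logic, *Proc. 6th Conference on Uncertainty in Artificial Intelligence*; arXiv:1304.1134.

Wilson, N., 92, How much do you believe?, *International Journal of Approximate Reasoning* 6, 345–365.

Young, H. P., 75, Social choice scoring functions, *SIAM Journal on Applied Mathematics* 28, 824–838.
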